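# Exact minimax rates for the conditional modes of peaks and crossing times of Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract** – Chaouch, Laïb and Louani estimate the conditional mode of $\varphi(Z)$ given $X=x$, uniformly over a class of functionals $\varphi$ of a curve $Z$, from the numbers $\varphi(Z_i)$. We determine how much is gained by using the curves themselves when the law of $Z$ given $X=x$ is Gaussian, with unknown mean and covariance. We assume a Markov-type condition, ergodic covariates that visit small balls around $x$ at the expected frequency, and a conditional law that is Hölder in the covariate in the $\chi^2$ sense. The densities have smoothness $s>2$ and a non-degenerate mode in a known window. Let $\epsilon_n$ be the usual bias–variance balance for a finite class; it is of order $n^{-1/2}$ for one functional and no covariate. For peaks the minimax rate is $\epsilon_n\log(1/\epsilon_n)$, and this rate is attained for all convex functionals. For level-crossing times it is $(\epsilon_n\log(1/\epsilon_n))^{1-1/s}$, and this rate is attained for all functionals. Estimators that see only the covariates and the peaks cannot beat $\epsilon_n^{2(s-1)/(2s+1)}$. The lower bounds need the constants of the model not to be too restrictive.

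## 1. INTRODUCTION

Let $(X_i,Z_i)_{i\ge1}$ be a stationary ergodic sequence in $E\times F$, where $(E,d)$ is a semi-metric space and $F$ is a separable Banach space of curves. Fix $x\in E$ and a class $\mathcal C$ of real Borel functions on $F$. For $\varphi\in\mathcal C$, let $g_\varphi$ be the conditional density of $\varphi(Z_1)$ given $X_1=x$. On a compact interval $S_\varphi$, put
$$\Theta_\varphi=\arg\max_{y\in S_\varphi}g_\varphi(y).$$
Chaouch, Laïb and Louani (2017), referred to below as CLL, maximise a kernel estimate of $g_\varphi$. Their almost sure bound on $\sup_\varphi|\hat\Theta_\varphi-\Theta_\varphi|$ contains the terms $h^{\beta/2}$ and $(\log n/(nF_x(h)))^{1/4}$. Here $h$ is the bandwidth, $\beta$ is a Hölder exponent and $F_x(h)=\mathbb P(d(x,X_1)\le h)$. Their examples include the peak of an electricity load curve, the energy consumed over a period, and the time at which a threshold is crossed.

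Their method discards each curve once $\varphi(Z_i)$ has been computed. Without a model for the curves, nothing is lost in the worst case, since the curves might be constant. The aim of this paper is to find how far the rate can be improved when the curves are Gaussian.

The answer depends on the functional. Take one functional, no covariate, and a three times differentiable density with a non-degenerate mode. The exact minimax rates are then as follows.

| Target | Data used | Rate |
|---|---|---|
| mode of the peak | the peaks | $n^{-2/7}$ |
| mode of the peak | the curves | $n^{-1/2}\log n$ |
| mode of a crossing time | the curves | $n^{-1/3}(\log n)^{2/3}$ |

The upper bounds need no condition on the rank or the eigenvalues of the covariance. The lower bounds for whole curves hold, logarithms included, even when only one variance is unknown.

Conditional modes with functional covariates were studied by Ferraty, Laksaci and Vieu (2006) and Dabo-Niang and Laksaci (2010), among others. The ergodic framework is due to Laïb and Louani (2010). Bouzebda, Chaouch and Laïb (2016) obtained limit laws for the class-indexed estimator. These works all use scalar responses, for which the optimal rate is $n^{-(s-1)/(2s+1)}$ (Has'minskii, 1979; Tsybakov, 1990). Koltchinskii and Zhilova (2021) treat smooth functions of the mean in Gaussian shift models with known covariance. We know of no earlier minimax result for the mode of a nonlinear functional of an unknown Gaussian law.

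Several of our tools are borrowed. Unbiased estimation of normal probabilities goes back to Kolmogorov (1950). Frees (1994) and Giné and Mason (2007) showed that a function of several observations can have a density that is estimable at the parametric rate. We use hypercontractivity as in Kahn, Kalai and Linial (1988), and medians of blocks as in Nemirovsky and Yudin (1983). Log-concavity has long been used to study the laws of Gaussian suprema; see Hoffmann-Jørgensen, Shepp and Dudley (1979). The main new steps are Lemma 2, which shows that convexity is worth one derivative, and the constructions of Lemmas 4 and 5.

## 2. RESULTS

Let $\mathcal G_{i-1}$ be generated by $X_i$ and the pairs $(X_j,Z_j)$, $j<i$. Write
$$M_n(h)=\#\{i\le n:d(x,X_i)\le h\}.$$
Fix $s>2$ and positive constants $\beta,\xi,\kappa,B$, and put $l=\lceil s\rceil-1$. We use the following assumptions.

**H1.** There is a Markov kernel $x'\mapsto P_{x'}$ such that the law of $Z_i$ given $\mathcal G_{i-1}$ is $P_{X_i}$.

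**H2.** $P_x$ is Gaussian, and $\chi^2(P_{x'}\,|\,P_x)\le d(x,x')^{2\beta}$ whenever $d(x,x')\le1$.

**H3.** For each $\varphi\in\mathcal C$ there is a known $c_\varphi$ such that, under $P_x$, $\varphi$ has a density $g_\varphi$ on $S_\varphi=[c_\varphi-3\xi,c_\varphi+3\xi]$ with these properties:

- (i) its derivatives of orders $0,\dots,l$ are bounded by $B$, and $g_\varphi^{(l)}$ is $(s-l)$-Hölder with constant $B$;
- (ii) $g_\varphi''\le-\kappa$ and $|\Theta_\varphi-c_\varphi|\le\xi$.

**H4.** $F_x(h)>0$ for all $h>0$. Moreover, $\mathbb P(M_n(h_n)\ge nF_x(h_n)/2)\to1$ whenever $h_n\to0$ and $nF_x(h_n)\to\infty$.

**Comments on the hypotheses.** H1 is condition A5 of CLL, stated for the whole curve. It allows $X_i=Z_{i-1}$.

H2 is the additional assumption. It replaces the regularity in the covariate required by their A3(iv), and neither condition implies the other. Their smoothness in $y$ corresponds to $s=2+\nu$. As in CLL, the mode is defined on the window $S_\varphi$, and we require nothing outside it. The mean and covariance of $P_x$ are not restricted further.

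H4 follows from their A1 when their limit $f_1(x)$ is positive. Indeed, the compensator of $M_n(h)$ is then $nF_x(h)(1+o(1))$, and the martingale part has variance at most $nF_x(h)$.

We now define the estimators. Choose $\epsilon>0$ and an integer $H\ge1$, and let $m$ be the least even integer with $m\ge\epsilon^{-2}$. Take the first $(2H-1)m$ curves whose covariates lie within $\epsilon^{1/\beta}$ of $x$, and cut them into consecutive blocks of size $m$. For a block $Y_1,\dots,Y_m$ and signs $\sigma\in\{-1,1\}^{m/2}$, form the synthetic curve
$$Y^\sigma=\frac1m\sum_{i=1}^mY_i+\frac{\sqrt{m-1}}m\sum_{i=1}^{m/2}\sigma_i(Y_{2i-1}-Y_{2i}).$$
Given a kernel $K$ and a bandwidth $b$, set
$$k_y(z)=b^{-2}K\Big(\frac{\varphi(z)-y}b\Big),\qquad U(y)=2^{-m/2}\sum_\sigma k_y(Y^\sigma).$$
The block estimate is
$$c_\varphi-\xi+\operatorname{Leb}\{y:|y-c_\varphi|\le\xi,\ U(y)>0\},$$
and $\hat\Theta_\varphi$ is the median of the block estimates. There are three versions.

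- **(a)** $K=\mathbf 1_{(0,1]}-\mathbf 1_{(-1,0]}$ and $b=\epsilon$.
- **(b)** $K$ is a fixed bounded kernel supported in $[-1,1]$, with $\int u^jK(u)\,du=\mathbf 1_{\{j=1\}}$ for $0\le j\le l$, and $b=(\epsilon\log(1/\epsilon))^{1/s}$.
- **(c)** $K$ is as in (b), $b=\epsilon^{2/(2s+1)}$, and $U(y)$ is replaced by $m^{-1}\sum_ik_y(Y_i)$. This version uses the curves only through the values of $\varphi$.

The corresponding rates are
$$\omega_a(\epsilon)=\epsilon\log\frac1\epsilon,\qquad\omega_b(\epsilon)=\Big(\epsilon\log\frac1\epsilon\Big)^{1-1/s},\qquad\omega_c(\epsilon)=\epsilon^{2(s-1)/(2s+1)}.$$

**Proposition 1.** *Assume H1–H3, and let $\mathcal C$ have $N$ elements. For version (a), assume also that they are convex. There are $C,\epsilon_0>0$, depending only on $s,\xi,\kappa,B$, such that for $\epsilon\le\epsilon_0$ and each version $*\in\{a,b,c\}$,*
$$\mathbb P\Big(\max_{\varphi\in\mathcal C}|\hat\Theta_\varphi-\Theta_\varphi|>C\omega_*(\epsilon),\ \ M_n(\epsilon^{1/\beta})\ge4H\epsilon^{-2}\Big)\le Ne^{-H}.$$

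Our main result is that none of these rates can be improved. Let $F=C[0,2N]$ and $I_j=[2j-2,2j-1]$ for $1\le j\le N$. Consider two classes:

- the **peaks** $z\mapsto\max_{I_j}z$, with $c_\varphi=0$;
- the **crossing times** $z\mapsto\inf\{t\in I_j:z(t)\ge1\}$, with $\inf\emptyset=2j-1$ and $c_\varphi$ the midpoint of $I_j$.

Fix the law of a stationary ergodic covariate sequence. Let $\mathcal P$ be the set of stationary ergodic laws of $(X_i,Z_i)_{i\ge1}$ that have this covariate law and satisfy H1–H3.

**Theorem 1.** *There are $\xi_0,B_0>0$, depending only on $s$, with the following property. Let $\xi\le\xi_0$, $\kappa\le1/8$ and $B\ge B_0$. Then there are $c,\epsilon_0>0$, depending only on $s$ and $\xi$, such that whenever $\epsilon\le\epsilon_0$ and*
$$n\epsilon^2F_x(\epsilon^{1/\beta})\le\log(2N),\tag{1}$$
*we have*
$$\inf_{\tilde\Theta}\sup_{\mathbb P\in\mathcal P}\mathbb P\Big(\max_{\varphi\in\mathcal C}|\tilde\Theta_\varphi-\Theta_\varphi|\ge c\,\omega_*(\epsilon)\Big)\ge\frac14$$
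*in each of these cases:*

- *(a) $\mathcal C$ is the class of peaks, and $\tilde\Theta$ ranges over all estimators based on $(X_i,Z_i)_{i\le n}$;*
- *(b) $\mathcal C$ is the class of crossing times, and $\tilde\Theta$ ranges over the same estimators;*
- *(c) $\mathcal C$ is the class of peaks, and $\tilde\Theta$ ranges over all estimators based on $X_i$ and $(\varphi(Z_i))_{\varphi\in\mathcal C}$, $i\le n$.*

**Corollary 1.** *Take the constants as in Theorem 1, assume H4, and let $\log(2N)=o(n)$. Put*
$$\epsilon_n=\min\{\epsilon>0:n\epsilon^2F_x(\epsilon^{1/\beta})\ge\log(2N)\}.$$
*In cases (a), (b) and (c), the minimax rate in probability over $\mathcal P$ is exactly $\omega_a(\epsilon_n)$, $\omega_b(\epsilon_n)$ and $\omega_c(\epsilon_n)$, respectively.*

**Remark 1.** If $F_x(h)\asymp h^D$, then $\epsilon_n\asymp(\log(2N)/n)^{\beta/(2\beta+D)}$. If $\log(1/F_x(h))\asymp h^{-D}$ and $N$ is fixed, then $\epsilon_n\asymp(\log n)^{-\beta/D}$. The case without a covariate is $d\equiv0$.

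**Remark 2.** In the proofs of (a) and (b), every $P_{x'}$ is Gaussian. In the proof of (c), the laws at positive distance from $x$ are reweighted Gaussian laws, as H2 permits. When $d\equiv0$, only Gaussian laws occur in all three cases.

**Remark 3.** "Gaussian" cannot be weakened to "log-concave". Take constant curves whose level has the Gumbel density or its perturbation in the proof of (c). Both densities are log-concave for small $b$. The curve then carries no more information than its peak, so the lower bound $\omega_c$ applies.

### 2.1 Application to time series forecasting

Suppose that $Z_i=\Psi(Z_{i-1})+\eta_i$, with i.i.d. Gaussian innovations $\eta_i$ independent of the past, and let $X_i=Z_{i-1}$. Then H1 holds. Let $\Delta$ be the Cameron–Martin norm of $\Psi(x')-\Psi(x)$. Since $\chi^2(P_{x'}|P_x)=e^{\Delta^2}-1$, H2 holds as soon as $\Delta\le d(x,x')^\beta/2$.

The next statement covers infinite classes and has the almost sure form used by CLL.

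**Corollary 2.** *Assume H1–H3. Suppose that, for a known semi-metric $d_{\mathcal C}$ and known $V,a>0$, the class $\mathcal C$ has covering numbers $O(\eta^{-V})$ and $|\Theta_\varphi-\Theta_{\varphi'}|\le C\,d_{\mathcal C}(\varphi,\varphi')^a$. Let $h=h_n\to0$ and $nF_x(h)/\log n\to\infty$. Suppose that almost surely $M_n(h)\ge nF_x(h)/2$ for large $n$. Then there is an estimator with*
$$\sup_{\varphi\in\mathcal C}|\hat\Theta_\varphi-\Theta_\varphi|=O_{a.s.}\bigg(\omega_*\Big(h^\beta+\sqrt{\tfrac{\log n}{nF_x(h)}}\Big)\bigg),$$
*where $*=b$ in general and $*=a$ if the functionals are convex.*

For convex classes, this is, up to a logarithm, the square of the two terms of CLL quoted in the introduction.

## 3. APPLICATIONS TO LOAD CURVES

We specialise the results to the quantities considered by CLL, under H1–H4. No data analysis is attempted.

### 3.1 Peak load

The peak, the daily range and the energy above a capacity, $\int(Z(t)-\rho)_+\,dt$, are all convex. So is the negative of the trough. Their modes are therefore estimable at the rate $\omega_a$, by an estimator that does not depend on $s$. By Theorem 1(c), no choice of kernel or bandwidth lets an estimator based on the recorded peaks reach this rate.

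The average over all signs need not be computed. Using $\lceil\epsilon^{-6}\rceil$ random sign vectors adds only $O(\epsilon^2)$ to the variance of $U(y)$.

### 3.2 Energy and crossing times

The energy $\int_{t_1}^{t_2}Z(t)\,dt$ is linear, so its mode is its mean. Using block averages in the proof of Proposition 1 gives the rate $\epsilon_n$, without a logarithm.

A crossing time behaves differently, although each event "no crossing up to time $t$" is a convex set of curves. By Theorem 1(b) and Proposition 1(b), its mode is, in the minimax sense, as hard to estimate as that of any measurable functional. The fast rate thus needs more than convex level sets.

## 4. PROOFS

Let $P$ be a Gaussian law on $F$ with mean $\mu$. Norms below are those of $L^p(P)$. For $Y\sim P$, put
$$T_\rho k(z)=\mathbb E\,k\big(\mu+\rho(z-\mu)+\sqrt{1-\rho^2}\,(Y-\mu)\big).$$
Let $w_j$ be the squared norm of the projection of $k$ on the $j$th Wiener chaos. We use four standard facts; see Bogachev (1998) for (G1), (G2) and (G4).

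**(G1)** We have $T_\rho T_{\rho'}=T_{\rho\rho'}$ and $\|T_\rho k\|_2^2=\sum_j\rho^{2j}w_j$. If $Y,Y'$ are jointly Gaussian with law $P$, and their cross-covariance is $\rho$ times their covariance, then $\operatorname{Cov}(k(Y),k(Y'))=\sum_{j\ge1}\rho^jw_j$.

**(G2)** (Nelson, 1973.) $\|T_\rho k\|_2\le\|k\|_{1+\rho^2}$ for $0\le\rho\le1$.

**(G3)** (Borell, 1982.) $\int(T_{1/2}\mathbf 1_D)^{-1}dP\le P(D)^{-2}$ for Borel sets $D$. This is reverse hypercontractivity with exponents $1/2$ and $-1$. It passes to infinite dimension by conditioning on finitely many coordinates and using Jensen's inequality and Fatou's lemma.

**(G4)** (Borell, 1974.) Gaussian measures are log-concave. In particular, a convex function of a Gaussian element has a log-concave distribution function.

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be independent with law $P$, and let $U=2^{-m/2}\sum_\sigma k(Y^\sigma)$. Suppose that $\|T_{1/2}k\|_1\le A$ and $\sup|k|\le Ae^L$, where $L\ge1$ and $m\ge256L^2(2L+\log m)$. Then*
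$$\mathbb EU=\int k\,dP,\qquad\operatorname{Var}U\le300A^2L^2/m.$$

*Proof of Lemma 1.* The coefficients of $Y^\sigma$ have sum $1$ and sum of squares $1$. Hence $Y^\sigma\sim P$, which gives the mean.

The pair $Y^\sigma,Y^{\sigma'}$ is as in (G1), with
$$\rho=\frac1m+\Big(1-\frac1m\Big)\frac2m\sum_{i\le m/2}\sigma_i\sigma_i'.$$
So $\operatorname{Var}U=\mathbb E\sum_{j\ge1}w_j\rho^j$, the expectation being over independent uniform signs. We have $\mathbb E\rho=1/m$ and $\mathbb E\rho^2\le2/m$. With $\delta=1/(4L)$, Hoeffding's inequality gives
$$\mathbb P(|\rho|>\delta)\le2e^{-m/(256L^2)}\le2e^{-2L}/m.$$

Interpolation between $L^1$ and $L^\infty$ gives $\|T_{1/2}k\|_{1+1/L}\le eA$. Applying (G2) with $\rho=L^{-1/2}$ to $T_{1/2}k$, we get $\sum_jw_j\delta^j\le e^2A^2$. Consequently $w_1\le e^2A^2/\delta$, and
$$\sum_{j\ge2}w_j|\rho|^j\le e^2A^2\rho^2/\delta^2\qquad\text{when }|\rho|\le\delta.$$
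For every $\rho$, this sum is at most $\|k\|_2^2\le A^2e^{2L}$. Therefore $\operatorname{Var}U\le A^2(4e^2L+32e^2L^2+2)/m$. $\square$

The norm $\|k_y\|_1$ is of order $1/b$. The next lemma shows that, for convex $\varphi$, smoothing removes this factor entirely.

**Lemma 2.** *Let $\varphi$ be convex and satisfy H3 under $P$. Let $K$ be the kernel of version (a), $b\le\xi$ and $|y-c_\varphi|\le\xi$. Then $\|T_{1/2}k_y\|_1$ is bounded by a constant depending only on $\xi,\kappa,B$.*

*Proof of Lemma 2.* Put $\Lambda_z(v)=T_{1/2}\mathbf 1_{\{\varphi\le v\}}(z)$. By (G4), $\Lambda_z$ is a log-concave distribution function.

The density $g_\varphi$ is nonnegative and $g_\varphi''\le-\kappa$, so its integral over $[c_\varphi-3\xi,c_\varphi-2\xi]$ is at least $p_0=\kappa\xi^3/12$. By (G3),
$$\int\Lambda_z(y-\xi)^{-1}\,dP(z)\le p_0^{-2}.\tag{2}$$
In particular, $\Lambda_z(y-\xi)>0$ for almost every $z$.

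For such $z$, let $u_-,u_0,u_+$ be the values of $\Lambda_z$ at $y-b,y,y+b$. Since $u_-u_+\le u_0^2$ and $u_+\le1$,
$$b^2\,T_{1/2}k_y(z)=u_+-2u_0+u_-\le u_+\Big(1-\frac{u_0}{u_+}\Big)^2\le\log^2\frac{u_+}{u_0}.$$
Concavity of $\log\Lambda_z$ also gives
$$\log\frac{u_+}{u_0}\le\frac b\xi\log\frac1{\Lambda_z(y-\xi)}.$$
As $\log^2v\le v$ for $v\ge1$, we obtain $T_{1/2}k_y(z)\le\xi^{-2}\Lambda_z(y-\xi)^{-1}$.

By (2), the positive part of $T_{1/2}k_y$ has integral at most $(\xi p_0)^{-2}$. The integral of $T_{1/2}k_y$ itself is $\int k_y\,dP$, which is an average of $g_\varphi'$ and so lies in $[-B,B]$. Hence $\|T_{1/2}k_y\|_1\le2(\xi p_0)^{-2}+B$. $\square$

**Proof of Proposition 1.** *Step 1: one block of independent curves with law $P_x$.* Put
$$v^2=\sup_{|y-c_\varphi|\le\xi}\mathbb E\big(U(y)-g_\varphi'(y)\big)^2,\qquad L=2\log(1/\epsilon).$$
For small $\epsilon$, the condition on $m$ in Lemma 1 holds. Taylor's formula bounds the bias by $Cb$ in version (a) and by $Cb^{s-1}$ in the other versions. The variances are bounded as follows.

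- In (a), Lemma 2 lets us apply Lemma 1 with constant $A$. The variance is at most $C\epsilon^2L^2$.
- In (b), $\|T_{1/2}k_y\|_1\le\|k_y\|_1\le C/b$, so Lemma 1 applies with $A=C/b$. The variance is at most $C\epsilon^2L^2/b^2$.
- In (c), the variance is at most $C\epsilon^2/b^3$.

Thus $v\le C\omega_*(\epsilon)$ in each version.

By H3, $g_\varphi'(y)$ has the sign of $\Theta_\varphi-y$ and modulus at least $\kappa|y-\Theta_\varphi|$. The error of the block estimate is therefore at most the measure of the set where $|U(y)-g_\varphi'(y)|\ge\kappa|y-\Theta_\varphi|$. Its expectation is at most
$$\int_{\mathbb R}\min\{1,v^2/(\kappa t)^2\}\,dt=4v/\kappa.$$
Call a block *bad* if its error exceeds $4e^8v/\kappa$. This has probability at most $e^{-8}$.

*Step 2: the actual blocks.* If too few curves are selected, complete the list with independent draws from $P_x$. On the event in the proposition, no completion is needed.

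The event that the $j$th selected index is $i$ belongs to $\mathcal G_{i-1}$. On that event, the earlier selected curves are $\mathcal G_{i-1}$-measurable. By H1, the law of each listed curve given the earlier ones is thus a mixture of laws $P_{x'}$ with $d(x,x')^\beta\le\epsilon$. By H2 and the convexity of $\chi^2$, its density with respect to $P_x$ has second moment at most $1+\epsilon^2$.

Integrating successively, we see that the conditional density of a block with respect to $P_x^{\otimes m}$ has second moment at most $(1+\epsilon^2)^m\le e^2$. By the Cauchy–Schwarz inequality, each block is bad with probability at most $e^{-3}$, given the earlier blocks.

The median has error above $4e^8v/\kappa$ only if at least $H$ blocks are bad. This has probability at most $2^{2H-1}e^{-3H}\le e^{-H}$. A union bound over $\mathcal C$ ends the proof. $\square$

We turn to the lower bounds. Let $\Phi$ be the standard normal distribution function. Let $G_0(y)=\exp(-e^{-y})$ be the Gumbel distribution function, and put $g_0=G_0'$ and $r_0=\Phi^{-1}\circ G_0$. Then
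$$g_0'(0)=0,\qquad g_0''(0)=-1/e,\qquad r_0''(0)=r_0(0)r_0'(0)^2<0.$$
Choose $\xi_0<1/8$ so that $-1/2\le g_0''\le-1/4$ and $r_0''<0$ on $J=[-4\xi_0,4\xi_0]$. We shall decrease $\xi_0$ once more in Lemma 5.

Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\psi'(0)>0$ and $\psi'''(0)\ne0$. From now on, derivatives have order at most $l+2$, and constants depend only on $s$. Limits are taken as $\epsilon\to0$.

**Lemma 3.** *Let $g=g_0+D$ on $J$, where*
$$|D|\le1,\qquad|D^{(j)}|\le Cb^{s-j}\quad(1\le j\le l+1),\qquad|D'(0)|\ge cb^{s-1}.\tag{3}$$
*Take $\xi\le\xi_0$, $\kappa\le1/8$ and $B\ge B_0$, with $B_0$ depending only on $s$ and $C$. For small $b$, both $g_0$ and $g$ satisfy H3 with centre $0$, and their modes differ by at least $cb^{s-1}$.*

*Proof of Lemma 3.* We have
$$|D^{(l)}(y)-D^{(l)}(y')|\le2C\min\{b^{s-l},\,b^{s-l-1}|y-y'|\}\le2C|y-y'|^{s-l}.$$
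Since $s>2$, we also have $-1\le g''\le-1/8$ for small $b$. The zero of $g'$ therefore has modulus between $|D'(0)|$ and $8|D'(0)|$. $\square$

In the next two lemmas, $\zeta\sim N(0,1/(1+\theta))$ and $\zeta'\sim N(0,1)$ are independent, and $\theta\in[0,\epsilon]$. The density of $\zeta$ is $\lambda_\theta\Phi'$, where
$$\lambda_\theta(z)=\sqrt{1+\theta}\,e^{-\theta z^2/2}.$$
Both constructions use the fact that $\lambda_\theta-1$ is of order $\theta\log(1/b)$ on a tail of probability polynomial in $b$.

**Lemma 4.** *Let $b^{s-1}=\epsilon\log(1/\epsilon)$, with $\epsilon$ small. There is a continuous random curve on $[0,1]$, affine in $\zeta$, whose maximum has a density $g_\theta$ on $J$. For $\theta=0$ this is the Gumbel density $g_0$, and $g_\epsilon-g_0$ satisfies (3).*

*Proof of Lemma 4.* Put $\Psi(w)=e^{-w}/\sqrt{4\pi w}$. For a small constant $c_0>0$, define $W_0$ by $\Psi(W_0)=c_0b$. Then $W_0\asymp\log(1/\epsilon)$. On $J$, define
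$$W(y)=W_0+\int_0^y\big(2-\psi(u/b)\big)\,du,\qquad a=\sqrt{2W},\qquad p=\Phi(-a).$$
The functions $W$ and $a$ are increasing and concave. Also $|W-W_0|\le1$, and $W^{(j)}=O(b^{1-j})$ for $j\ge1$.

Let $q=-p'=\Psi(W)W'$. By Mills' bound and the chain rule,
$$p\le Cc_0b,\qquad|q^{(j)}|\le Cc_0b^{1-j}\quad(j\ge0),\qquad q'(0)\to-c_0\psi'(0),\tag{4}$$
where $C$ does not depend on $c_0$.

Set $r=\Phi^{-1}(G_0+p)$. By (4), we may fix $c_0$ so that $r$ is increasing and concave on $J$ for small $b$. Moreover $r^{(j)}=O(1+b^{2-j})$.

For $u\in J$, consider the affine functions
$$\ell_u^+(z)=u+\frac{z-r(u)}{r'(u)},\qquad\ell_u^-(z)=u+\frac{-z-a(u)}{a'(u)}.$$
Let the curve run through the values $\ell_u^+(\zeta)$ on $[0,1/3]$ and through the values $\ell_u^-(\zeta)$ on $[2/3,1]$. Interpolate linearly in between.

A concave function is the minimum of its tangents. Hence, for $y\in J$, the maximum of the curve is at most $y$ exactly when $-a(y)\le\zeta\le r(y)$. Since $\Phi'(r)r'=g_0-q$ and $\Phi'(a)a'=q$, the density of the maximum on $J$ is
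$$g_\theta=g_0+(g_0-q)\big(\lambda_\theta(r)-1\big)+q\big(\lambda_\theta(a)-1\big).$$

Take $\theta=\epsilon$ and $j\ge1$. The middle term is $O(\epsilon)$, and its $j$th derivative is $O(\epsilon b^{1-j})$. In the last term,
$$\lambda_\epsilon(a)-1=\sqrt{1+\epsilon}\,e^{-\epsilon W}-1=-\epsilon W_0(1+o(1)),$$
and the $j$th derivative of this factor is $O(\epsilon b^{1-j})$. Leibniz's rule and (4) give
$$(g_\epsilon-g_0)^{(j)}=-\epsilon W_0\,q^{(j)}\,(1+o(1))+O(\epsilon b^{1-j}).$$
As $W_0\to\infty$ and $\epsilon W_0\asymp b^{s-1}$, (3) follows from (4). $\square$

A crossing time permits a larger perturbation. We sweep the plane with a half-line that turns about a moving pivot. When the pivot moves into the tail, all crossings come from the tail for a short time.

**Lemma 5.** *Let $b^s=\epsilon\log(1/\epsilon)$, with $\epsilon$ small. There is a continuous random curve on $[-1/2,1/2]$, affine in $(\zeta',\zeta)$, whose first passage time at level $1$ has a density $g_\theta$ in the interior of $J$. For $\theta=0$ this is $g_0$, and $g_\epsilon-g_0$ satisfies (3).*

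*Proof of Lemma 5.* Put $R^2=\gamma\log(1/b)$. Write $A\preceq A'$ if $|A|\le e^{CR^2}A'$ for large $R$, with $C$ independent of $\gamma$. Only finitely many such bounds occur. We fix $\gamma>0$ so small that each factor $e^{CR^2}$ is at most $b^{-1/4}$.

*Step 1: the flux through a half-line.* Let $u(\alpha)=(\cos\alpha,\sin\alpha)$ and $v(\alpha)=(-\sin\alpha,\cos\alpha)$. Let $f_\theta$ be the density of $\Xi=(\zeta',\zeta)$, and define
$$\Gamma_\theta(Q,\alpha)=\int_0^\infty\varrho\,f_\theta(Q+\varrho v(\alpha))\,d\varrho,\qquad Q\in\mathbb R^2.$$
With the inner product $\langle z,z'\rangle_\theta=z_1z_1'+(1+\theta)z_2z_2'$, this equals
$$\frac{\sqrt{1+\theta}}{2\pi|v|_\theta^2}\,e^{-|Q|_\theta^2/2}\,\Upsilon\Big(\frac{\langle Q,v\rangle_\theta}{|v|_\theta}\Big),\qquad\text{where }\Upsilon(p)=\int_0^\infty we^{-pw-w^2/2}\,dw.$$
We have $\log\Upsilon(p)=O(1+p^2)$. Up to sign, the derivatives of $\log\Upsilon$ are cumulants of the law proportional to the integrand, so they grow at most polynomially in $|p|$.

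Define
$$\Lambda(Q,\alpha,\theta)=\frac1\theta\log\frac{\Gamma_\theta}{\Gamma_0}=\int_0^1(\partial_\theta\log\Gamma)_{t\theta}\,dt.$$
It follows that $1/\Gamma_0$, $\Lambda$ and their partial derivatives are $\preceq1$ for $|Q|\le5R$. Also, since $(1-z^2)\Phi'(z)=-\Phi'''(z)$,
$$\Lambda((0,p),0,0)=\frac{\int_p^\infty(z-p)(1-z^2)\Phi'(z)\,dz}{2\int_p^\infty(z-p)\Phi'(z)\,dz}=-\frac1{2\Upsilon(p)}.\tag{5}$$

*Step 2: the curve.* Put
$$p(t)=-R+2R\,\psi(t/\sqrt b+2)+R\,\psi(t/b).$$
This function rises from $-R$ to $R$ on $[-3\sqrt b,-\sqrt b]$, and from $R$ to $2R$ on $[-b,b]$. On $J$, solve
$$\alpha'=\frac{g_0(t)}{\Gamma_0(Q,\alpha)},\qquad Q'=p'(t)\,v(\alpha),\qquad\alpha(0)=0,\quad Q(0)=(0,p(0)).\tag{6}$$
Necessarily $|Q|\le5R$, so the solution exists on all of $J$, and $0<\alpha'\preceq1$. Define
$$Z(t)=1+\langle u(\alpha(t)),\,\Xi-Q(t)\rangle\qquad(t\in J),$$
and extend $Z$ by constants outside $J$.

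We claim that $\alpha(J)$ has length less than $\pi$. For $|t|\le3\sqrt b$, both $\alpha(t)$ and $Q(t)-(0,p(t))$ are $\preceq\sqrt b$, hence $o(1/R)$. So $Q=(0,-R)+o(1)$ for $t\le-3\sqrt b$, and $Q=(0,2R)+o(1)$ for $t\ge b$. The point $Q+\varrho v(\alpha)$ therefore stays in a fixed ball in each of two situations:

- $t\le-3\sqrt b$, $\alpha\in[-1/R,0]$ and $\varrho\in[R,R+1]$;
- $t\ge b$, $\alpha\in[\pi-3/R,\pi-2/R]$ and $\varrho\in[2R,2R+1]$.

On these two arcs, $\Gamma_0\ge cR$ and $\alpha'\le C/R$, with absolute constants. Traversing either arc thus takes a time bounded below by an absolute constant. For $\xi_0$ small enough, $\alpha(J)\subset(-1/R,\pi-2/R)$, which proves the claim.

*Step 3: the first passage density.* We have $Z'=\alpha'\langle v(\alpha),\Xi-Q\rangle$. If the first passage occurs at an interior point $t$ of $J$, then $Z(t)=1$ and $Z'(t)\ge0$. So $\Xi=Q(t)+\varrho v(\alpha(t))$ with $\varrho\ge0$.

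Conversely, suppose that $\Xi$ has this form with $\varrho>0$. For $t'<t$ in $J$, the claim of Step 2 gives
$$Z(t')-1=\varrho\sin(\alpha(t')-\alpha(t))+\int_{t'}^tp'(w)\sin(\alpha(t')-\alpha(w))\,dw<0.$$
Thus $t$ is the first passage time.

The map $(t,\varrho)\mapsto Q(t)+\varrho v(\alpha(t))$ is therefore injective on $\varrho>0$. Its Jacobian is $\varrho\alpha'(t)$, and the image of $\varrho=0$ is a null set. Hence
$$g_\theta(t)=\alpha'(t)\,\Gamma_\theta(Q(t),\alpha(t))=g_0(t)\,e^{\theta\mu(t)},\qquad\mu(t)=\Lambda(Q(t),\alpha(t),\theta).$$

*Step 4: derivatives.* Take $\theta=\epsilon$, so that $\theta\le b$.

For $|t|\ge b$ we have $p^{(j)}\preceq b^{-j/2}$. Induction in (6) gives the same bound for $Q^{(j)}$ and, when $j\ge1$, for $\alpha^{(j)}$. It then holds for $\mu^{(j)}$, and so $|\mu^{(j)}|\le b^{-j}$ for $j\ge1$.

For $|t|\le b$ we have $p^{(j)}\preceq b^{-j}$. Induction in (6) now gives $Q^{(j)}\preceq b^{-j}$ and $\alpha^{(j)}\preceq b^{1-j}$ for $j\ge0$. The vector $V=Q-(0,p)$ satisfies $V(0)=0$ and $V'=p'\,(v(\alpha)-v(0))$. Hence also $V^{(j)}\preceq b^{1-j}$. By (5),
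$$\mu+\frac1{2\Upsilon(p)}=\int_0^1\big\langle\nabla\Lambda\big((0,p)+wV,\,w\alpha,\,w\theta\big),\,(V,\alpha,\theta)\big\rangle\,dw.$$
The $j$th derivative in $t$ of the right side is $\preceq b^{1-j}$, hence $o(b^{-j})$.

Next, $p^2\Upsilon(p)=\int_0^\infty we^{-w-w^2/(2p^2)}\,dw$ is a smooth positive function of $1/p\in[0,1]$, equal to $1$ at $0$. Therefore $(1/\Upsilon)^{(j)}(p)=O(p^{2-j})$ and $(1/\Upsilon)'(p)\sim2p$ as $p\to\infty$. For $|t|\le b$ we have $R\le p\le2R$ and $p^{(j)}=O(Rb^{-j})$.

Combining the two ranges of $t$, we obtain
$$|\mu|\le b^{-1/4},\qquad|\mu^{(j)}|\le CR^2b^{-j}\quad(j\ge1),\qquad|\mu'(0)|\ge cR^2/b.$$
Since $\epsilon R^2\asymp b^s$ and $g_0'(0)=0$, the function $g_0(e^{\epsilon\mu}-1)$ satisfies (3). $\square$

**Proof of Theorem 1.** We construct laws $\mathbb P_0,\dots,\mathbb P_N$ in $\mathcal P$. Given the covariates, the curves $Z_i$ are independent. Each consists of independent pieces on $I_1,\dots,I_N$, joined linearly and continued by a constant. Then H1 holds. The joint process is ergodic, being a factor of the product of an ergodic sequence and an i.i.d. sequence.

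*Cases (a) and (b).* Each piece is a translate in time of the curve of Lemma 4 or Lemma 5, respectively. Under $\mathbb P_0$, every piece has $\theta=0$. Under $\mathbb P_j$, the $j$th piece has
$$\theta=\theta(x')=\big(\epsilon-d(x,x')^\beta\big)_+\qquad\text{when }X_i=x',$$
and the other pieces have $\theta=0$.

Put $t=(1+\epsilon)/(1+\theta(x'))-1$, so that $0\le t\le\min\{\epsilon,d(x,x')^\beta\}$. Then
$$\chi^2(P_{x'}\,|\,P_x)\le(1-t^2)^{-1/2}-1\le t^2,$$
which gives H2. Lemma 3 gives H3. The Kullback–Leibler divergence of $N(0,1/(1+\theta))$ from $N(0,1)$ is at most $\theta^2/4$. By (1), the laws of the observations satisfy
$$\operatorname{KL}(\mathbb P_j\,|\,\mathbb P_0)\le\tfrac14n\epsilon^2F_x(\epsilon^{1/\beta})\le\tfrac14\log(2N).\tag{7}$$

*Case (c).* Put $b^{2s+1}=c_1\epsilon^2$, with $c_1$ a small constant, and
$$G_1(y)=G_0(y)+b^{s+1}\psi'(y/b),\qquad r_1=\Phi^{-1}\circ G_1.$$
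For small $b$, $r_1$ is increasing and concave on $J$.

For $i=0,1$, let $Z^{(i)}$ run through the values $\ell_u^+(\zeta')$, $u\in J$, where $\ell_u^+$ is built from $r_i$ as in Lemma 4. Its peak is $r_i^{-1}(\zeta')$, with $r_i^{-1}$ continued linearly outside $r_i(J)$. The densities $\bar g_0,\bar g_1$ of the two peaks equal $G_0',G_1'$ on $J$ and coincide outside $[-b,b]$. Their difference satisfies (3). Their $\chi^2$ divergences, in both orders, are at most $Cb^{2s+1}$, which is at most $\epsilon^2/4$ for small $c_1$.

Under $\mathbb P_0$, all pieces have the law of $Z^{(0)}$. Under $\mathbb P_j$, we change only the $j$th piece. Given $X_i=x'$, it has the law of $Z^{(1)}$, reweighted by a function of its peak so that the peak has density
$$\bar g_0+w(\bar g_1-\bar g_0),\qquad w=\theta(x')/\epsilon.$$
At $x'=x$ there is no reweighting, so $P_x$ is Gaussian. Also
$$\chi^2(P_{x'}\,|\,P_x)\le(1-w)^2\epsilon^2\le d(x,x')^{2\beta}.$$
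Thus H2 holds, and Lemma 3 gives H3. Finally, (7) holds for the laws of the covariates and peaks, since $\operatorname{KL}\le\chi^2$.

*Conclusion.* In all three cases, $b^{s-1}\asymp\omega_*(\epsilon)$. By Lemma 3, the $N+1$ vectors of modes are at mutual sup-distance at least $2c\,\omega_*(\epsilon)$, for some $c>0$.

Let $A_j$ be the event that $\tilde\Theta$ is at distance less than $c\,\omega_*(\epsilon)$ from the $j$th vector. These events are disjoint. Suppose that $\mathbb P_j(A_j)>3/4$ for all $j$. Then $\mathbb P_0(A_j)<1/(4N)$ for some $j\ge1$, and the data-processing inequality gives
$$\operatorname{KL}(\mathbb P_j\,|\,\mathbb P_0)\ge\tfrac34\log(4N)-\log2\ge\tfrac12\log(2N).$$
This contradicts (7). $\square$

**Proof of Corollary 1.** The assumptions imply $\epsilon_n\to0$. For the lower bound, apply Theorem 1 with $\epsilon=\epsilon_n/2$.

For the upper bound, fix $\delta\in(0,1)$. Take $H=\lceil\log(N/\delta)\rceil$ and $\epsilon=C_\delta\epsilon_n$. For large $C_\delta$, we have $nF_x(\epsilon^{1/\beta})/2\ge4H\epsilon^{-2}$. By Proposition 1 and H4, the error is at most $C\omega_*(C_\delta\epsilon_n)=O(\omega_*(\epsilon_n))$ with probability at least $1-\delta-o(1)$, uniformly over $\mathcal P$. $\square$

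**Proof of Corollary 2.** Take an $n^{-1/a}$-net of $\mathcal C$ with $N=O(n^{V/a})$ elements. Apply Proposition 1 to it, with
$$H=\lceil\log N+2\log n\rceil,\qquad\epsilon=h^\beta+\sqrt{8H/(nF_x(h))}.$$
Almost surely, $M_n(\epsilon^{1/\beta})\ge M_n(h)\ge4H\epsilon^{-2}$ for large $n$. The Borel–Cantelli lemma then gives the bound on the net. Estimating each mode by the estimate at a nearest point of the net adds $O(1/n)$, which is negligible. $\square$

## REFERENCES

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234.

Bouzebda, S., Chaouch, M. and Laïb, N. (2016). Limiting law results for a class of conditional mode estimates for functional stationary ergodic data. *Math. Methods Statist.* 25, 168–195.

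Chaouch, M., Laïb, N. and Louani, D. (2017). Rate of uniform consistency for a class of mode regression on functional stationary ergodic data. *Stat. Methods Appl.* 26, 19–47. Numbering refers to arXiv:1407.1991.

Dabo-Niang, S. and Laksaci, A. (2010). Note on conditional mode estimation for functional dependent data. *Statistica* 70, no. 1.

Ferraty, F., Laksaci, A. and Vieu, P. (2006). Estimating some characteristics of the conditional distribution in nonparametric functional models. *Stat. Inference Stoch. Process.* 9, 47–76.

Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* 89, 517–525.

Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* 35, 1105–1145.

Has'minskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics*, Reidel, 91–97.

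Hoffmann-Jørgensen, J., Shepp, L. A. and Dudley, R. M. (1979). On the lower tail of Gaussian seminorms. *Ann. Probab.* 7, 319–342.

Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions. *Proc. 29th FOCS*, 68–80.

Kolmogorov, A. N. (1950). Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.* 14, 303–326.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 351–386.

Laïb, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. *J. Multivariate Anal.* 101, 2266–2281.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems Inform. Transmission* 26, 31–37.
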